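\documentclass[11pt,oneside,leqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Obs}{\operatorname{Obs}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}
\title[The optimal target in $\phi$-null controllability]{The optimal target in the $\phi$-null controllability of the fully discrete heat equation on the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In dimension $d\geq2$, finite-difference approximations of the heat equation are in general not null controllable. One asks instead for uniformly bounded controls leaving a final state of relative size $\sqrt{\phi}$. We compute the smallest possible $\phi$ for the implicit and the stable explicit Euler schemes on a uniform mesh of the unit cube, with unit diffusion and no potential. Suppose that $h$ is small and that either $\Delta t=O(h^{2})$, or $d=2$ and there are at least $C/h$ time steps. Then uniformly bounded controls on any nonempty open set achieve $\sqrt\phi$ equal to the damping factor of Kavian's diagonal mode, with multiplicative constant one. If the control region is small or avoids the diagonal, no control does better. For non-dense regions, the order $1/h$ of the number of steps cannot be lowered. For the explicit five-point scheme on the square, uniform exact null controllability from every nonempty open set holds precisely when $\Delta t=h^{2}/4$. The proofs rest on an interpolation estimate on the frequency lattice.
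\end{abstract}
\maketitle

\section{Introduction}

Let $d\geq2$, $T>0$ and $\Omega:=(0,1)^{d}$, and let $\omega\subset\Omega$ be a nonempty open set. We are concerned with the controlled heat equation
\begin{equation}\label{eq:heat}
\begin{cases}
\partial_{t}y-\Delta y=1_{\omega}v&\text{in }\Omega\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(\cdot,0)=y_{0}&\text{in }\Omega.
\end{cases}
\end{equation}
By the theorems of Lebeau and Robbiano \cite{LR} and of Fursikov and Imanuvilov \cite{FI}, every $y_{0}\in L^{2}(\Omega)$ can be driven to zero at time $T$.

An example of Kavian, reported in \cite{Z05}, shows that finite differences destroy this property. On a square mesh of size $h$, consider the function that equals $(-1)^{i}$ at the node $(ih,ih)$ and vanishes off the diagonal. It is an eigenfunction of the five-point Laplacian with eigenvalue $-4/h^{2}$, and a control supported away from the diagonal does not act on it. P\'erez \cite[Section 1]{P} gives a fully discrete version for the adjoint of the explicit Euler scheme, under the condition
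\begin{equation}\label{eq:strict}
4\Delta t<h^{2}.
\end{equation}
This obstruction motivates $\phi$-null controllability \cite{B}. There the controls must be bounded independently of $h$ and $\Delta t$, and the final state must be of size at most $\sqrt{\phi}\,\|y_{0}\|$, where $\phi$ tends to zero with the discretization parameters.

In one dimension the space semi-discrete heat equation allows $\phi=0$ \cite{LZ}. In any dimension, for time-independent coefficients, the spectral inequality of Boyer, Hubert and Le Rousseau \cite{BHLR10} gives $\phi=e^{-c/h^{2}}$ for the semi-discrete system. For the implicit Euler scheme it gives $\phi=e^{-c/\max\{h^{2},\Delta t\}}$ \cite{BHLR11}. Here $c$ is a small constant depending on $\omega$; see \cite{BJW} for an analogue on the whole lattice. Potentials depending on time have been treated with parabolic Carleman estimates, in the semi-discrete case in \cite{BLR,BHS} and in the fully discrete case in \cite{GCHS,P,LW1}. In particular, \cite[Theorem 1.1]{P} covers the implicit scheme with Lipschitz diagonal diffusion and a bounded potential in arbitrary dimension, and reaches
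\begin{equation}\label{eq:perez}
\phi(h)=e^{-C_{1}/h^{\min\{\mu/4,1\}}}\qquad\text{when }\Delta t\leq T^{-2}h^{\mu},\quad\mu\geq1.
\end{equation}

Kavian's example shows that the power $h^{-2}$ cannot be increased. As far as we know, however, even the best constant in the exponent has not been determined for \eqref{eq:heat}. The Carleman estimates above only reach eigenvalues below a small multiple of $h^{-2}$, and they say nothing about the range between that level and $4/h^{2}$.

In this work we control all of this range. Under the restrictions on $\Delta t$ stated below, we find that Kavian's mode determines the optimal $\phi$ itself. We also show that \eqref{eq:strict} cannot be weakened to $4\Delta t\leq h^{2}$, because at the endpoint the scheme becomes uniformly and exactly null controllable.

\subsection{Discrete setting and main results}

Let $h=1/n$, $\Delta t=T/N$ and $\nu:=\Delta t/h^{2}$, where $n,N\in\mathbb{N}$. The mesh is $\mathcal{M}:=\Omega\cap h\Z^{d}$, and $\Delta_{h}$ is the $(2d+1)$-point Laplacian with homogeneous Dirichlet conditions. For a mesh function $u$ and a control $v=(v^{k})_{0\leq k<N}$ we set
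\[
\|u\|_{\omega}^{2}:=h^{d}\sum_{x\in\omega\cap\mathcal{M}}|u(x)|^{2},\qquad\|u\|:=\|u\|_{\Omega},\qquad\|v\|^{2}:=\Delta t\sum_{k=0}^{N-1}\|v^{k}\|_{\omega}^{2}.
\]
Starting from $y^{0}=y_{0}$, we consider the implicit and explicit Euler schemes
\begin{align}
\frac{y^{k+1}-y^{k}}{\Delta t}-\Delta_{h}y^{k+1}&=1_{\omega}v^{k},\qquad0\leq k<N,\label{eq:imp}\\
\frac{y^{k+1}-y^{k}}{\Delta t}-\Delta_{h}y^{k}&=1_{\omega}v^{k},\qquad0\leq k<N.\label{eq:exp}
\end{align}
For \eqref{eq:exp} we always assume the stability condition $2d\nu\leq1$. The amplification factor is
\[
r(E):=(1+\nu E)^{-1}\ \text{ for \eqref{eq:imp}},\qquad r(E):=1-\nu E\ \text{ for \eqref{eq:exp}},
\]
and we define
\begin{equation}\label{eq:phistar}
E_{\ast}:=4+4(d-2)\sin^{2}\frac{\pi h}{2},\qquad\phi_{\ast}:=r(E_{\ast})^{2N}.
\end{equation}
Our upper bounds hold for every $\omega$. For the matching lower bound we assume that
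\begin{equation}\label{eq:O}
\omega\cap\{x_{1}=x_{2}\}=\emptyset,\quad\text{or $\omega$ lies in an axis-parallel cube of side less than $1/4$.}
\end{equation}

\begin{theorem}\label{thm:main}
Consider \eqref{eq:imp} or \eqref{eq:exp}, and let $\nu_{0}>0$. There exist $C=C(d,\omega,\nu_{0})$ and, for each $T>0$, a number $h_{0}>0$ with the following property. Let $h\leq h_{0}$, and suppose that
\[
\text{either}\quad\Delta t\leq\nu_{0}h^{2},\qquad\text{or}\quad d=2\ \text{ and }\ N\geq C/h.
\]
Then for every $y_{0}$ there is a control such that
\begin{equation}\label{eq:main}
\|v\|\leq e^{C(1+1/T)}\|y_{0}\|,\qquad\|y^{N}\|\leq\sqrt{\phi_{\ast}}\,\|y_{0}\|.
\end{equation}
If $\omega$ satisfies \eqref{eq:O}, there is $y_{0}\neq0$ such that $\|y^{N}\|\geq\sqrt{\phi_{\ast}}\,\|y_{0}\|$ for every control, whatever its norm. This lower bound holds for all $N$.
\end{theorem}

For the explicit scheme in the plane, $\phi_{\ast}=(1-4\nu)^{2N}$. This vanishes at the endpoint of \eqref{eq:strict}, and there the control time may even shrink with the mesh.

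\begin{theorem}\label{thm:critical}
Consider \eqref{eq:exp} with $d=2$. There exist $C,c,h_{0}>0$, depending only on $\omega$, such that the following statements hold for $h\leq h_{0}$.
\begin{enumerate}
\item[(i)] If $4\Delta t=h^{2}$ and $T\geq Ch$, every $y_{0}$ is driven to $y^{N}=0$ by a control with $\|v\|\leq e^{C(1+1/T)}\|y_{0}\|$.
\item[(ii)] If $4\Delta t=h^{2}$, $T\leq ch$ and $\omega$ is not dense in $\Omega$, the scheme is not null controllable.
\item[(iii)] If $4\Delta t\neq h^{2}$ and $\omega$ satisfies \eqref{eq:O}, the scheme is not null controllable for any $N$.
\end{enumerate}
\end{theorem}

Part (iii) and the lower bound in Theorem \ref{thm:main} are Kavian's obstruction, in a slightly more general form. What is new is that this obstruction is attained. Our last result concerns large time steps.

\begin{theorem}\label{thm:steps}
Consider \eqref{eq:imp} in any dimension $d\geq2$.
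\begin{enumerate}
\item[(i)] Let $0<\alpha<1$. There exist $C=C(d,\omega,\alpha)$ and, for each $T>0$, a number $h_{0}>0$ such that \eqref{eq:main} can be achieved with $\phi_{\ast}^{1-\alpha}$ in place of $\phi_{\ast}$ whenever $h\leq h_{0}$ and $N\geq C/h$.
\item[(ii)] Suppose that $\omega$ is not dense in $\Omega$. There exist $c,h_{0}>0$, depending only on $d$ and $\omega$, such that for $h\leq h_{0}$ and $N\leq c/h$ some $y_{0}\neq0$ satisfies
\[
\|y^{N}\|\geq\tfrac12(1+\nu)^{-N}\|y_{0}\|\qquad\text{for every control}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Fix $T$. In part (ii) we have $\nu\geq2$ for small $h$, so the lower bound is at least $\frac12 3^{N}\sqrt{\phi_{\ast}}\,\|y_{0}\|$. Hence the condition $N\geq C/h$ in Theorem \ref{thm:main} is optimal up to the value of $C$.
\end{remark}

\begin{remark}
In the notation of \eqref{eq:perez}, Theorem \ref{thm:main} covers $\mu\geq2$ in every dimension and $\mu>1$ in the plane. Theorem \ref{thm:steps} gives the sharp constant in $\log\phi$ for every $\mu>1$ and every $d\geq2$. When $\mu>2$,
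\[
\phi_{\ast}=\exp\big(-(8+o(1))\,T/h^{2}\big).
\]
The constant $8$ does not deteriorate when $\omega$ shrinks. The lower bounds limit any improvement of \cite[Theorem 1.1]{P}, since \eqref{eq:imp} belongs to the class considered there. The upper bounds are proved only for unit diffusion and zero potential.
\end{remark}

The main tool is Theorem \ref{thm:interp}, which isolates one Fourier mode using only translations inside $\omega$ and $O(1/h)$ powers of a fixed function of $\Delta_h$. We borrow several ideas. Combining interpolation sets, and using curvature to observe from arbitrary open sets, go back to Kahane \cite{K} and Jaffard \cite{J}. Section \ref{sec:ends} is the Lebeau--Robbiano iteration in the direct form of Miller \cite{M}. Removing an exponentially small remainder by an expensive exact control is a known device; see \cite{LZZ} and, for a semi-discrete equation, \cite{LW2}.

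The paper is arranged as follows. Section \ref{sec:symbol} describes the symbol of $\Delta_h$, and Section \ref{sec:ends} treats the two ends of its spectrum. In Section \ref{sec:interp} we state the interpolation estimate and deduce the three theorems. Section \ref{sec:conclusion} lists open questions. The interpolation estimate is proved in Section \ref{sec:proof}.

\section{The symbol of the discrete Laplacian}\label{sec:symbol}

Unless otherwise indicated, $C$ and $c$ are positive constants depending only on $d$ and $\omega$, and $n$ is larger than such a constant. For vectors, $|\cdot|$ is the maximum norm. We fix concentric open cubes $\omega_{0}\subset\omega_{1}\Subset\omega$ with half sides $\epsilon$ and $2\epsilon$, where $0<\epsilon<1$.

Let $\T:=\R/2\pi\Z$ and $G:=(\frac{\pi}{n}\Z/2\pi\Z)^{d}\subset\T^{d}$. We extend each mesh function to $h\Z^{d}$ so that it is odd and $2$-periodic in every variable. Then
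\[
u(hx)=\sum_{\xi\in G}\hat u(\xi)e^{\ii x\cdot\xi}\quad(x\in\Z^{d}),\qquad\|u\|^{2}=\sum_{\xi\in G}|\hat u(\xi)|^{2},
\]
and $\hat u(\xi)=0$ if some $\xi_{i}\in\{0,\pi\}$. Fourier multipliers that are even in each variable act on mesh functions. The operator $L:=-h^{2}\Delta_{h}$ has symbol
\[
p(\xi):=2\sum_{i=1}^{d}(1-\cos\xi_{i})\in[0,4d].
\]
We put $R:=r(L)$ and $\kappa:=\min\{p,4d-p\}$. For both schemes, $r$ is nonnegative and decreasing on $[0,2d]$, and
\begin{equation}\label{eq:damp}
|r(p(\xi))|\leq r(\kappa(\xi))\leq(1+\nu\kappa(\xi))^{-1}.
\end{equation}
For \eqref{eq:exp}, the first inequality follows from $4d\nu\leq2$.

Kavian's mode is annihilated by the multiplier
\[
H(\xi):=\prod_{i<j}\frac{\cos\xi_{i}+\cos\xi_{j}}{2}=\prod_{i<j}\cos\frac{\xi_{i}+\xi_{j}}{2}\cos\frac{\xi_{i}-\xi_{j}}{2}.
\]
We write $H$ also for the corresponding operator, and $\Pi$ for the orthogonal projection onto its kernel. Since $H$ is a convex combination of translations of length at most $dh$,
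\begin{equation}\label{eq:local}
\|Hu\|_{\omega_{1}}\leq\|u\|_{\omega}.
\end{equation}

\begin{lemma}\label{lem:H}
For every mesh function $q$ we have $\|R^{N}\Pi q\|^{2}\leq\phi_{\ast}\|\Pi q\|^{2}$. If $\xi\in G$ and $H(\xi)\neq0$, then $|H(\xi)|\geq h^{d^{2}}$. If $\kappa(\xi)\leq1$, then $|H(\xi)|\geq2^{-d^{2}}$.
\end{lemma}

\begin{proof}
If $\cos\xi_{i}+\cos\xi_{j}=0$, then
\[
p(\xi)=4+4\sum_{k\neq i,j}\sin^{2}\frac{\xi_{k}}{2},\qquad4d-p(\xi)=4+4\sum_{k\neq i,j}\cos^{2}\frac{\xi_{k}}{2}.
\]
Both numbers are at least $E_{\ast}$ when $\xi\in G$ has no coordinate in $\{0,\pi\}$. The first claim thus follows from \eqref{eq:damp}. A nonzero cosine of a multiple of $\pi/(2n)$ has modulus at least $\sin(\pi/(2n))\geq h$, which gives the second claim. Finally, if $\kappa(\xi)\leq1$, the numbers $\cos\xi_{i}$ are all at least $1/2$ or all at most $-1/2$.
\end{proof}

Let $Y\subset\T^{d}$ be the union of the points of $\{0,\pi\}^{d}$ and the finitely many closed lines
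\begin{equation}\label{eq:lines}
\{\xi\,;\ \xi_{i}\pm\xi_{j}\equiv\pi,\ \ \xi_{k}\equiv t_{0}\text{ for all }k\neq i,j\},\qquad i<j,\quad t_{0}\in\{0,\pi\}.
\end{equation}
Away from $Y$, the level sets of $p$ are strictly curved up to and including the level $4$.

\begin{lemma}\label{lem:convex}
Let $\xi\in\T^{d}\setminus Y$ satisfy $\kappa(\xi)\leq4$. Then $g:=\nabla p(\xi)\neq0$, and the Hessian of $p$ at $\xi$ is definite on $g^{\perp}$.
\end{lemma}

\begin{proof}
All critical points of $p$ lie in $Y$. Translation by $(\pi,\dots,\pi)$ preserves $Y$ and changes $p$ into $4d-p$, so we may assume $p(\xi)\leq4$. Put $a_{i}:=1-\cos\xi_{i}$. Then $\sum a_{i}\leq2$, and $a_{i}+a_{j}<2$ for $i\neq j$ because $\xi\notin Y$. We show that $\sum\theta_{i}^{2}\cos\xi_{i}>0$ whenever $\theta\neq0$ and $\sum\theta_{i}\sin\xi_{i}=0$.

This is clear if all $a_{i}<1$. Otherwise, say $a_{1}\geq1$, and put $a:=2-a_{1}\in(0,1]$. Then $a_{i}<a$ for $i\geq2$, and $\sum_{i\geq2}a_{i}\leq a$. Since $\sin^{2}\xi_{1}=a(2-a)>0$, we have $(\theta_{2},\dots,\theta_{d})\neq0$. Hence $S:=\sum_{i\geq2}\theta_{i}^{2}\cos\xi_{i}>0$. By the Cauchy--Schwarz inequality,
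\[
-\theta_{1}^{2}\cos\xi_{1}=\frac{1-a}{a(2-a)}\Big(\sum_{i\geq2}\theta_{i}\sin\xi_{i}\Big)^{2}\leq S\sum_{i\geq2}\frac{a_{i}}{a}\cdot\frac{(1-a)(2-a_{i})}{(2-a)(1-a_{i})}<S.
\]
The last step uses that $t\mapsto(1-t)/(2-t)$ is strictly decreasing on $[0,1]$.
\end{proof}

We next relate interpolation to observation. Given a function $\chi:[0,4d]\to[-1,1]$, we write $F\in\PP(D,K,B)$ if
\[
F(\zeta)=\sum_{0\leq j\leq K}\ \sum_{x\in\Z^{d},\,|x|\leq D}c_{j,x}\,\chi(p(\zeta))^{j}e^{\ii x\cdot\zeta}\qquad\text{with}\quad\sum_{j,x}|c_{j,x}|\leq B.
\]
We call $D$ the spatial degree and $B$ the cost. Under multiplication, the parameters $D$ and $K$ add and the costs multiply.

\begin{lemma}\label{lem:recover}
Let $F\in\PP(\epsilon n,K,B)$ and $\xi\in G$. Suppose that $F(\xi)=1$ and $F\hat w=0$ on $G\setminus\{\xi\}$. Then
\[
|\hat w(\xi)|\leq CB\max_{0\leq j\leq K}\|\chi(L)^{j}w\|_{\omega_{1}}.
\]
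\end{lemma}

\begin{proof}
For $x'\in\Z^{d}$ we have $\sum_{j,x}c_{j,x}(\chi(L)^{j}w)(hx'+hx)=\hat w(\xi)e^{\ii x'\cdot\xi}$. Take the norm of both sides over $hx'\in\omega_{0}$, and note that $hx'+hx\in\omega_{1}$.
\end{proof}

\section{Observability at the ends of the spectrum}\label{sec:ends}

The results of this section are variants of those in \cite{BHLR10,BHLR11}. We include proofs because the explicit scheme may damp the top of the spectrum as weakly as the bottom, and because we need the dependence of the remainder on $\nu$. Set $\epsilon_{1}:=\epsilon/20$.

\begin{lemma}\label{lem:spectral}
There is $C_{0}\geq1$ such that $\|w\|\leq e^{C_{0}s}\|w\|_{\omega_{1}}$ whenever $1\leq s\leq\epsilon_{1}n$ and $\hat w$ is supported in $\{\kappa\leq s^{2}h^{2}\}$.
\end{lemma}

\begin{proof}
The support of $\hat w$ lies in the union of $\frac{\pi}{n}[-\frac s2,\frac s2]^{d}$ and its translate by $(\pi,\dots,\pi)$. In particular it has at most $2(s+1)^{d}$ points. Let $m:=\lfloor s\rfloor$, and choose an odd integer $\lambda\in[\frac{\epsilon n}{10m},\frac{\epsilon n}{5m}]$. For $\xi$ in the support, put
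\[
F(\zeta):=\Bigg(\prod_{i=1}^{d}\ \prod_{0<|k|\leq m}\frac{e^{\ii\lambda(\zeta_{i}-\xi_{i})}-e^{\ii\lambda\pi k/n}}{1-e^{\ii\lambda\pi k/n}}\Bigg)\prod_{|k|\leq m}\frac{e^{\ii\lambda(\zeta_{1}-\xi_{1})}+e^{\ii\lambda\pi k/n}}{1+e^{\ii\lambda\pi k/n}}.
\]
Then $F(\xi)=1$. The first product vanishes at the other points of $G$ in the cube containing $\xi$. Since $\lambda$ is odd, the second vanishes at the points of $G$ in the other cube. The spatial degree is at most $(4m+1)\lambda\leq\epsilon n$.

A factor of the first product costs $|\sin\frac{\lambda\pi k}{2n}|^{-1}\leq\frac{10m}{\epsilon|k|}$, and a factor of the second costs at most $2$. As $m^{m}/m!\leq e^{m}$, we get $F\in\PP(\epsilon n,0,e^{Cs})$. Now apply Lemma \ref{lem:recover} and sum over $\xi$.
\end{proof}

For $M\in\mathbb{N}$ we define
\[
\Obs_{M}(w)^{2}:=\Delta t\sum_{k=1}^{M}\|R^{k}w\|_{\omega_{1}}^{2}.
\]

\begin{proposition}\label{prop:LR}
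There is $C_{1}$ such that, if $n\geq C_{1}$, $M\geq C_{1}n$ and $M\Delta t\geq C_{1}h$, then every mesh function $w$ satisfies
\[
\|R^{M}w\|\leq e^{C_{1}(1+1/(M\Delta t))}\Obs_{M}(w)+(1+\epsilon_{1}^{2}\nu)^{-M/2}\|w\|.
\]
\end{proposition}

\begin{proof}
The sequence $u_{k}:=\|R^{k}w\|$ is nonincreasing. For $1\leq s\leq\epsilon_{1}n$, put
\[
m=m(s):=\Big\lceil5C_{0}\Big(s+\frac{1}{s\Delta t}\Big)\Big\rceil.
\]
Then $(m\Delta t)^{-1/2}\leq\sqrt s$. Moreover $(1+s^{2}\Delta t)^{-m}\leq e^{-5C_{0}s}$, because $\log(1+t)\geq t/(1+t)$.

Let $k,l\geq0$ be integers with $k+l+2m\leq M$. There is $k'\in(k+l+m,\,k+l+2m]$ with $\|R^{k'}w\|_{\omega_{1}}\leq\sqrt s\,\Obs_{M}(w)$. By \eqref{eq:damp}, the part of $R^{k'}w$ with frequencies in $\{\kappa>s^{2}h^{2}\}$ has norm at most $(1+s^{2}\Delta t)^{-l-m}u_{k}$. Applying Lemma \ref{lem:spectral} to the other part, we obtain
\begin{equation}\label{eq:block}
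u_{k+l+2m}\leq u_{k'}\leq e^{2C_{0}s}\Obs_{M}(w)+e^{-3C_{0}s}(1+s^{2}\Delta t)^{-l}u_{k}.
\end{equation}

Let $\sigma:=\max\{1,80C_{0}/(M\Delta t)\}$. For $C_{1}$ large we have $\sigma\leq\epsilon_{1}n$. Choose $J\geq0$ with $s_{0}:=2^{-J}\epsilon_{1}n\in[\sigma,2\sigma)$, and put $s_{j}:=2^{j}s_{0}$. Again for $C_{1}$ large,
\[
2\sum_{j=0}^{J}m(s_{j})\leq24C_{0}\epsilon_{1}n+\frac{20C_{0}}{s_{0}\Delta t}\leq\frac M2.
\]
We can therefore go from $k=0$ to $k=M$ by applying \eqref{eq:block} successively with $s=s_{J},\dots,s_{0}$. We take $l=M-2\sum_j m(s_j)\geq M/2$ in the first step and $l=0$ afterwards. Since $\sum_{i<j}s_{i}=s_{j}-s_{0}$ and $s_{J}^{2}\Delta t=\epsilon_{1}^{2}\nu$, this gives
\[
u_{M}\leq e^{3C_{0}s_{0}}\Big(\sum_{j=0}^{J}e^{-C_{0}s_{j}}\Big)\Obs_{M}(w)+(1+\epsilon_{1}^{2}\nu)^{-M/2}u_{0}.
\]
The sum is at most $1$ and $s_{0}\leq2\sigma$, so the result follows.
\end{proof}

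\section{Interpolation estimate and application to controllability}\label{sec:interp}

\subsection{Interpolation estimate}
We consider functions $\chi:[0,4d]\to[-1,1]$ such that
\begin{equation}\label{eq:chi}
|\chi(E)-\chi(E')|\geq b|E-E'|\quad\text{for all }E,E',\qquad b:=\frac{1}{24d}.
\end{equation}

\begin{theorem}\label{thm:interp}
There exist $\eta\in(0,1]$ and an integer $C_{2}$, depending only on $d$ and $\epsilon$, with the following property. Let $n\geq C_{2}$ and $K:=C_{2}n$, let $\chi$ satisfy \eqref{eq:chi}, and let $\xi\in G$ with $H(\xi)\neq0$. Then there is
\[
F\in\PP\big(\epsilon n,\,K,\,(2/|H(\xi)|)^{K}\big)
\]
such that $F(\xi)=1$ and $F(\zeta)=0$ for all $\zeta\in G\setminus\{\xi\}$ with $\kappa(\zeta)\leq4+\eta$.
\end{theorem}

It matters that the admissible range goes beyond the level $4$ by an amount independent of $h$. When $d=2$ it is the whole spectrum, since then $\kappa\leq4$.

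\begin{corollary}\label{cor:exact}
Let $m:=\lceil1/(8d\nu)\rceil$ and $M\geq(K+1)m$. If $\hat w$ is supported in $\{\kappa\leq4+\eta\}$, then
\[
\|H^{K}R^{M}w\|\leq e^{Cn}\Obs_{M}(w).
\]
\end{corollary}

\begin{proof}
We choose
\[
\chi(E):=\Big(\frac{1+\nu E}{1+4d\nu}\Big)^{m}\ \text{ for \eqref{eq:imp}},\qquad\chi(E):=(1-\nu E)^{m}\ \text{ for \eqref{eq:exp}}.
\]
If $8d\nu\geq1$, then $m=1$ and $|\chi'|\geq\nu/(1+4d\nu)\geq b$. Otherwise we have $m\nu\geq1/(8d)$, $4d\nu(m-1)\leq1/2$ and $4d\nu m\leq1$. Then $|\chi'|\geq m\nu/e$ for the first choice and $|\chi'|\geq m\nu/2$ for the second. Thus \eqref{eq:chi} holds in all cases.

Theorem \ref{thm:interp} and Lemma \ref{lem:recover}, summed over $\xi$, give
\[
\|H^{K}w\|\leq e^{Cn}\max_{0\leq j\leq K}\|\chi(L)^{j}w\|_{\omega_{1}}.
\]
Let $1\leq l\leq m$. In the explicit case $\chi(L)=R^{m}$, and we apply this inequality to $R^{l}w$. In the implicit case $\chi(L)=(1+4d\nu)^{-m}R^{-m}$, and we apply it to $R^{l+Km}w$. Since $R$ is a contraction, both cases yield
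\[
\|H^{K}R^{M}w\|^{2}\leq e^{Cn}\sum_{j=0}^{K}\|R^{l+jm}w\|_{\omega_{1}}^{2}.
\]
It remains to sum over $l$ and use $m\Delta t\geq h^{2}/(8d)$.
\end{proof}

\subsection{Observability inequality}
Put $r_{\eta}:=r(4+\eta)$ if $d\geq3$ and $r_{\eta}:=0$ if $d=2$. We write
\[
\Obs(q)^{2}:=\Delta t\sum_{k=1}^{N-1}\|R^{k}q\|_{\omega}^{2}.
\]

\begin{theorem}\label{thm:obs}
Let $0<\gamma\leq1/4$. There exist $C_{\gamma}=C(d,\omega,\gamma)$ and, for each $T>0$, a number $h_{0}>0$ such that, for $h\leq h_{0}$ and $N\geq C_{\gamma}n$, every $q$ satisfies
\begin{equation}\label{eq:obs}
\|R^{N}q\|^{2}\leq C_{\mathrm{obs}}\Obs(q)^{2}+\phi\,\|q\|^{2},
\end{equation}
where $C_{\mathrm{obs}}=e^{C_{\gamma}(1+1/T)}$ and $\phi=\max\big\{\phi_{\ast},\ 2^{2d^{2}+1}r_{\eta}^{2(1-3\gamma)N}\big\}$.
\end{theorem}

\begin{proof}
Let $M:=\lfloor\gamma N\rfloor$. For $C_{\gamma}$ large we have $M\geq\gamma N/2$, hence $M\Delta t\geq\gamma T/2$. Also,
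\[
(K+1)m\leq2C_{2}n\Big(1+\frac1\nu\Big)=2C_{2}\Big(n+\frac{N}{Tn}\Big).
\]
So $M$ satisfies the hypotheses of Proposition \ref{prop:LR} and Corollary \ref{cor:exact} if $C_{\gamma}$ is large and $h$ is small. The function $N\mapsto N\log(1+\epsilon_{1}^{2}Tn^{2}/N)$ is increasing. For small $h$, its value at $N=C_{\gamma}n$ is at least $\frac12C_{\gamma}n\log n$. Hence
\begin{equation}\label{eq:beta}
\beta:=(1+\epsilon_{1}^{2}\nu)^{-M/2}\leq n^{-\gamma C_{\gamma}n/8}.
\end{equation}

Set $w:=R^{N-3M}Hq$. By \eqref{eq:local}, both $\Obs_{M}(w)$ and $\Obs_{M}(R^{M}w)$ are at most $\Obs(q)$. Split $w=w'+w''$, where $w'$ contains the frequencies with $\kappa\leq4+\eta$. By \eqref{eq:damp},
\[
\|w''\|\leq\tau:=r_{\eta}^{(1-3\gamma)N}\|(I-\Pi)q\|,
\]
and so $\Obs_{M}(w')\leq\Obs(q)+\sqrt T\,\tau$. The function $w'$ is orthogonal to $\ker H$. Therefore Lemma \ref{lem:H} and Corollary \ref{cor:exact} give, for $n\geq T$,
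\[
\|R^{M}w\|\leq n^{d^{2}K}e^{Cn}\Obs_{M}(w')+\tau\leq n^{C_{3}n}\big(\Obs(q)+\tau\big),
\]
where $C_{3}\geq1$ depends only on $d$ and $\omega$. We require $\gamma C_{\gamma}\geq8C_{3}$. Proposition \ref{prop:LR}, applied to $R^{M}w$, and \eqref{eq:beta} then give
\begin{equation}\label{eq:twoM}
\|R^{N-M}Hq\|=\|R^{2M}w\|\leq\big(e^{C_{1}(1+2/(\gamma T))}+1\big)\Obs(q)+\tau.
\end{equation}

The last $M$ steps remove the factor $H$. Indeed, $|r(p(\xi))|^{M}\leq2^{d^{2}}|H(\xi)|$ for all $\xi\in G$ with $H(\xi)\neq0$. If $\kappa(\xi)\leq1$, this follows from the last part of Lemma \ref{lem:H}. If $\kappa(\xi)>1$, then $|r(p(\xi))|^{M}\leq(1+\nu)^{-M}\leq\beta\leq h^{d^{2}}\leq|H(\xi)|$. Consequently,
\[
\|R^{N}(I-\Pi)q\|\leq2^{d^{2}}\|R^{N-M}Hq\|.
\]
We insert \eqref{eq:twoM}, square, and add $\|R^{N}\Pi q\|^{2}\leq\phi_{\ast}\|\Pi q\|^{2}$. Since $\Pi$ commutes with $R$, this proves \eqref{eq:obs}.
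\end{proof}

\subsection{Proof of the upper bounds}
We first recall the duality argument. Write $y^{N}=R^{N}y_{0}+\mathcal{B}v$. Then $(\mathcal{B}^{\ast}q)^{k}$ is the restriction to $\omega$ of $R^{N-k}q$ for \eqref{eq:imp}, and of $R^{N-1-k}q$ for \eqref{eq:exp}. In particular $\Obs(q)\leq\|\mathcal{B}^{\ast}q\|$.

Suppose that \eqref{eq:obs} holds for some $C_{\mathrm{obs}}$ and some $\phi\geq0$. Then the linear form
\[
\big(\sqrt{C_{\mathrm{obs}}}\,\mathcal{B}^{\ast}q,\ \sqrt\phi\,q\big)\longmapsto\langle y_{0},R^{N}q\rangle
\]
is well defined and has norm at most $\|y_{0}\|$. By the Riesz theorem, $R^{N}y_{0}=\sqrt{C_{\mathrm{obs}}}\,\mathcal{B}f_1+\sqrt\phi\,f_2$ with $\|f_1\|^{2}+\|f_2\|^{2}\leq\|y_{0}\|^{2}$. The control $v:=-\sqrt{C_{\mathrm{obs}}}\,f_1$ satisfies
\[
\|v\|\leq\sqrt{C_{\mathrm{obs}}}\,\|y_{0}\|,\qquad\|y^{N}\|\leq\sqrt\phi\,\|y_{0}\|.
\]
It therefore suffices to obtain \eqref{eq:obs} with the required $\phi$.

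\begin{proof}[Proof of \eqref{eq:main}]
If $\nu\leq\nu_{0}$, then $N\geq Tn^{2}/\nu_{0}$, so the condition $N\geq C_{\gamma}n$ holds for small $h$. For $d=2$, under either hypothesis, Theorem \ref{thm:obs} with $\gamma=1/4$ gives $\phi=\phi_{\ast}$.

Let $d\geq3$ and $\nu\leq\nu_{0}$. On $[0,5]$ the function $\psi:=-\log r$ satisfies $c_{0}\nu\leq\psi'\leq6\nu$, where $c_{0}:=(1+5\nu_{0})^{-1}$. In the explicit case this uses $\nu\leq1/6$. Take $\gamma:=c_{0}\eta/360$, and let $h$ be so small that $E_{\ast}\leq4+\eta/2$. Then
\[
(1-3\gamma)\psi(4+\eta)-\psi(E_{\ast})\geq\frac{c_{0}\eta\nu}{2}-90\gamma\nu=\frac{c_{0}\eta\nu}{4}.
\]
As $N\nu=Tn^{2}$, we get $r_{\eta}^{2(1-3\gamma)N}\leq e^{-c_{0}\eta Tn^{2}/2}\phi_{\ast}$. Hence $\phi=\phi_{\ast}$ in Theorem \ref{thm:obs} for small $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:steps}(i)]
Take $\gamma=\alpha/4$. For small $h$ we have $r_{\eta}\leq r(E_{\ast})$, so $\phi\leq2^{2d^{2}+1}\phi_{\ast}^{1-3\alpha/4}$. This is at most $\phi_{\ast}^{1-\alpha}$ for small $h$, because $\phi_{\ast}\leq(1+4\nu)^{-2N}\leq(1+4Tn^{2})^{-2}$.
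\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critical}(i)]
Here $R=H$ and $m=1$, and $T\geq Ch$ means $N\geq4Cn$. Corollary \ref{cor:exact} applies to every $q$ and gives
\[
\|R^{2K+1}q\|\leq e^{C_{4}n}\Obs(q),\qquad C_{4}=C_{4}(\omega).
\]
For $C$ large, $M:=N-2K-2$ is at least $N/2$ and satisfies the hypotheses of Proposition \ref{prop:LR}. We apply that proposition to $R^{2K+1}q$ and obtain
\[
\|R^{N}q\|\leq\|R^{N-1}q\|\leq\Big(e^{C_{1}(1+2/T)}+(1+\epsilon_{1}^{2}/4)^{-N/4}e^{C_{4}n}\Big)\Obs(q).
\]
The second term in the parentheses is at most $1$ if $C$ is large. This is \eqref{eq:obs} with $\phi=0$.
\end{proof}

\subsection{Proof of the lower bounds}
If $\mathcal{B}^{\ast}q=0$, then
\begin{equation}\label{eq:invisible}
\langle y^{N},q\rangle=\langle y_{0},R^{N}q\rangle\qquad\text{for every control}.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main} and of Theorem \ref{thm:critical}(iii)]
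For $0\leq k\leq n-2$, let $g_{k}$ be the indicator function of $\{\pm k\}+2n\Z$, and put
\[
f_{k}(ih,jh):=(-1)^{j}\big(g_{k}(i-j)-g_{k}(i+j)\big).
\]
This function vanishes on the boundary of the square, and it equals $-1$ at $(i,j)=(k+1,1)$. Its values at the four neighbors of any node add up to zero. Hence $q:=f_{k}(x_{1},x_{2})\prod_{l\geq3}\sin(\pi x_{l})$ is nonzero and satisfies $Lq=E_{\ast}q$.

The function $f_{k}$ is supported where $|i-j|=k$ or $\min\{i+j,2n-i-j\}=k$. If $\omega$ avoids $\{x_{1}=x_{2}\}$, then $q$ vanishes on $\omega$ for $k=0$. If $\omega$ lies in a cube of side $D<1/4$, each of these two quantities takes at most $2Dn+1$ values on $\omega$. For large $n$, some $k$ therefore again gives $q=0$ on $\omega$. With $y_{0}=q$, identity \eqref{eq:invisible} yields $\|y^{N}\|\geq|r(E_{\ast})|^{N}\|y_{0}\|$. In Theorem \ref{thm:critical}(iii) we have $r(E_{\ast})=1-4\nu\neq0$. Stability is not used in this argument.
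\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:critical}(ii) and \ref{thm:steps}(ii)]
There is $a>0$ such that, for small $h$, some node $hx^{0}$ is the center of a closed cube of half side $3a$ contained in $\Omega\setminus\omega$. Let $m:=\lfloor an\rfloor$. In both statements we have $N\leq m/8$ if $c$ is small.

For the explicit scheme, let $q$ be the indicator function of the node $hx^{0}$. For $k\leq N$, the function $R^{k}q$ is supported in the cube and its values add up to one. So $\mathcal{B}^{\ast}q=0$, and \eqref{eq:invisible} with $y_{0}=R^{N}q\neq0$ shows that $y^{N}\neq0$.

For the implicit scheme, define
\[
y_{0}(hx^{0}+hx):=\prod_{i=1}^{d}4^{-m}\binom{2m}{m+x_{i}}\quad\text{for }|x|\leq m,
\]
and $y_{0}:=0$ elsewhere. For $k\leq N$, the function $(I+\nu L)^{k}y_{0}$ is supported in the cube. Thus $q:=(I+\nu L)^{N}y_{0}$ satisfies $\mathcal{B}^{\ast}q=0$, and \eqref{eq:invisible} gives $\|y^{N}\|\,\|q\|\geq\|y_{0}\|^{2}$.

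To estimate $q$, extend both functions by zero and use the Fourier transform on $\Z^{d}$. The transform of $y_{0}$ has modulus $\prod_{i}\cos^{2m}(\xi_{i}/2)\leq e^{-mp(\xi)/4}$. Where $p\leq1$, we have $(1+\nu p)^{N}\leq(1+\nu)^{N}$. Where $p>1$, we have
\[
(1+\nu p)^{N}e^{-mp/4}\leq(1+\nu)^{N}e^{Np-mp/4}\leq(1+\nu)^{N}e^{-m/8}.
\]
By Plancherel's identity, $\sum|q|^{2}\leq(1+\nu)^{2N}\big(\sum|y_{0}|^{2}+e^{-m/4}\big)$. Since $\sum y_{0}=1$, we also have $\sum|y_{0}|^{2}\geq(2m+1)^{-d}$. Hence $\|q\|\leq2(1+\nu)^{N}\|y_{0}\|$ for small $h$, which completes the proof.
\end{proof}

\section{Concluding remarks and perspectives}\label{sec:conclusion}

Under the hypotheses of Theorem \ref{thm:main}, the size of $\omega$ affects the cost of the controls and the admissible meshes. For regions satisfying \eqref{eq:O}, it does not affect the best target. Three questions remain open.

First, for $d\geq3$ and $h^{2}\ll\Delta t\ll h$ we reach $\phi_{\ast}^{1-\alpha}$ for every $\alpha>0$, but we have not proved that $\phi_{\ast}$ itself is attained. In that regime the free decay of the frequencies with $\kappa>4+\eta$ no longer makes up for the steps spent on controlling the others.

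Second, Theorems \ref{thm:critical} and \ref{thm:steps} determine the necessary number of steps only up to a constant factor. It would be interesting to find this constant in terms of the geometry of $\omega$.

Third, our proof uses translation invariance throughout. It does not give the optimal $\phi$ for the Lipschitz diffusion coefficients and bounded potentials allowed in \cite{P}, where it provides only the lower bounds.

\section{Proof of the interpolation estimate}\label{sec:proof}

\subsection*{Outline of the proof}
\begin{enumerate}
\item[(1)] \emph{Rational slabs.} Near a point where a level set of $p$ is curved, Dirichlet's theorem covers that level set by a few thin slabs with integer normals.
\item[(2)] \emph{Peak functions.} A trigonometric polynomial vanishes on the lattice hyperplanes in these slabs. Since the slabs are thin, its growth is beaten by a peak of small spatial degree. A polynomial in $\chi(p)$ suppresses the nearby points off the level set.
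\item[(3)] \emph{Exact interpolation.} A Neumann series makes the interpolation exact away from $Y$. The lattice points near $Y$ are removed by explicit factors.
\end{enumerate}

In this section constants depend only on $d$, $\epsilon$ and, in the two lemmas, on a point $\xi^{0}$. They do not depend on $\chi$. We write $z:=\chi\circ p$. From $\prod_{k=1}^{2n-1}\sin\frac{\pi k}{2n}=2n\,2^{1-2n}$ we get
\begin{equation}\label{eq:sines}
\prod_{k\in J}\sin\frac{\pi k}{2n}\geq4^{-n}\qquad\text{for every }J\subset\{1,\dots,2n-1\}.
\end{equation}

\subsection{Rational slabs}

\begin{lemma}\label{lem:slabs}
Let $\xi^{0}\in\T^d\setminus Y$ with $\kappa(\xi^{0})\leq4$. Let $Q>2d$ be an integer and put $\sigma:=2d/Q$. There is a set $\mathcal{L}$ of at most $2d$ vectors $\ell\in\Z^{d}$, all with $|\ell|\leq Q^{d}$, having the following property. For every sufficiently small $\rho>0$ there is $\delta>0$ such that, if
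\[
|\xi-\xi^{0}|<\delta,\qquad0<|\theta|\leq\rho,\qquad|p(\xi+\theta)-p(\xi)|\leq\delta,
\]
then $0<|\ell\cdot\theta|\leq\sigma\rho$ for some $\ell\in\mathcal{L}$.
\end{lemma}

\begin{proof}
Let $g:=\nabla p(\xi^{0})$ and $V_{0}:=\R^{d}$. Suppose that the subspace $V_{i-1}$ has been defined and is not contained in $g^{\perp}$. Let $g_{i}$ be the orthogonal projection of $g$ onto $V_{i-1}$, rescaled so that $|g_{i}|=1$. By Dirichlet's simultaneous approximation theorem, there are an integer $1\leq k_{i}\leq Q^{d}$ and a vector $\ell_{i}\in\Z^{d}$ with $|\ell_{i}-k_{i}g_{i}|\leq1/Q$. Then $|\ell_{i}|\leq Q^{d}$ and $\ell_{i}\cdot g_{i}\geq1-d/Q>0$. So $V_{i}:=V_{i-1}\cap\ell_{i}^{\perp}$ has smaller dimension than $V_{i-1}$. After $s\leq d$ steps we reach $V_{s}\subset g^{\perp}$. We put
\[
\mathcal{L}:=\{\ell_{1},\dots,\ell_{s},e_{1},\dots,e_{d}\},
\]
where $e_{1},\dots,e_{d}$ is the canonical basis.

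Consider the compact sets
\begin{align*}
X_{i}&:=\{\theta\in V_{i-1}\,;\ |\theta|\leq\rho,\ |\ell_{i}\cdot\theta|\geq\sigma\rho\},\qquad1\leq i\leq s,\\
X_{0}&:=\{\theta\in V_{s}\,;\ \sigma\rho\leq|\theta|\leq\rho\}.
\end{align*}
We claim that, for small $\rho$, the difference $p(\xi^{0}+\theta)-p(\xi^{0})$ does not vanish on any of them. For $X_{0}$ this follows from Lemma \ref{lem:convex} and Taylor's formula. Next, let $\theta\in V_{i-1}$ satisfy $|\theta|\leq\rho$ and $p(\xi^{0}+\theta)=p(\xi^{0})$. Then $|g\cdot\theta|\leq C\rho^{2}$. On $V_{i-1}$, the form $g_{i}\cdot\theta$ is a fixed multiple of $g\cdot\theta$. Hence, with $C_{Q}$ independent of $\rho$,
\[
|\ell_{i}\cdot\theta|\leq k_{i}|g_{i}\cdot\theta|+\frac{d\rho}{Q}\leq C_{Q}\rho^{2}+\frac{\sigma\rho}{2}<\sigma\rho
\]
for small $\rho$. This proves the claim. By compactness, there is $\delta>0$ such that $|p(\xi+\theta)-p(\xi)|>\delta$ whenever $|\xi-\xi^{0}|<\delta$ and $\theta\in X_{0}\cup\dots\cup X_{s}$.

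Now let $\xi$ and $\theta$ be as in the statement, so that $\theta$ lies in none of the sets $X_{i}$. If $\theta\in V_{s}$, then $0<|\theta|<\sigma\rho$, and some $e_{j}$ has the required property. Otherwise, let $i$ be the first index with $\theta\notin V_{i}$. Then $\theta\in V_{i-1}$ and $0<|\ell_{i}\cdot\theta|<\sigma\rho$.
\end{proof}

\subsection{Peak functions}

\begin{lemma}\label{lem:peak}
Let $\xi^{0}\in\T^d\setminus Y$ with $\kappa(\xi^{0})\leq4$. There exist an open neighborhood $U$ of $\xi^{0}$ and a constant $C$ such that, for $n\geq C$ and $\xi\in U\cap G$, some $P_{\xi}\in\PP(\epsilon n/2,Cn,e^{Cn})$ satisfies
\[
P_{\xi}(\xi)=1,\qquad\sum_{\zeta\in G\setminus\{\xi\}}|P_{\xi}(\zeta)|\leq\frac12.
\]
\end{lemma}

\begin{proof}
Choose an integer $Q>2d$ with
\begin{equation}\label{eq:Q}
\frac{8d^{2}\big(1+(d+1)\log Q\big)}{Q}\leq\frac{\epsilon}{80}.
\end{equation}
Take $\sigma$, $\mathcal{L}$, $\rho$ and $\delta$ from Lemma \ref{lem:slabs}, with $\rho$ so small that $2dQ^{d}\rho\leq\epsilon/4$. Let $U:=\{|\xi-\xi^{0}|<\delta\}$ and
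\[
m:=\lfloor\sigma\rho n\rfloor,\qquad m':=\Big\lfloor\frac{\epsilon\rho n}{40}\Big\rfloor,\qquad m'':=\Big\lceil\frac{8n}{b^{2}\delta^{2}}\Big\rceil,\qquad\lambda:=\Big\lceil\frac9\rho\Big\rceil\leq\frac{10}{\rho}.
\]
Define
\[
Z(t):=\prod_{k=1}^{m}\frac{\cos t-\cos(\pi k/n)}{1-\cos(\pi k/n)}=\prod_{k=1}^{m}\Big(1-\frac{\sin^{2}(t/2)}{\sin^{2}(\pi k/(2n))}\Big).
\]
Writing $\zeta=\xi+\theta$ with $\theta\in[-\pi,\pi]^{d}$, we set $P_{\xi}:=P_{1}P_{2}P_{3}$, where
\[
P_{1}:=\prod_{\ell\in\mathcal{L}}Z(\ell\cdot\theta),\qquad P_{2}:=\prod_{j=1}^{d}\Big(\frac1\lambda\sum_{k=0}^{\lambda-1}e^{\ii k\theta_{j}}\Big)^{m'},\qquad P_{3}:=\Big(1-\frac{(z(\zeta)-z(\xi))^{2}}{4}\Big)^{m''}.
\]
All three factors equal $1$ at $\xi$. The spatial degrees of $P_{1}$ and $P_{2}$ are at most $2dQ^{d}m\leq\epsilon n/4$ and $\lambda m'\leq\epsilon n/4$, respectively. By \eqref{eq:sines}, $Z$ costs at most $16^{n}$. The factor $P_{2}$ costs $1$, and $P_{3}\in\PP(0,2m'',2^{m''})$. Hence $P_{\xi}\in\PP(\epsilon n/2,Cn,e^{Cn})$. Note also that $|P_{2}|\leq1$ and $0\leq P_{3}\leq1$.

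We now bound $P_{1}$ pointwise. Let $u:=\max\{1,|\theta|/\rho\}$. For $t=\ell\cdot\theta$ and large $n$,
\[
\frac{n|t|}{2}\leq\frac{dQ^{d}u\rho n}{2}=\frac{Q^{d+1}u\,\sigma\rho n}{4}\leq Q^{d+1}um.
\]
Since $\sin(\pi k/(2n))\geq k/n$, the $k$-th factor of $Z(t)$ has modulus at most
\[
\max\Big\{1,\Big(\frac{nt}{2k}\Big)^{2}\Big\}\leq\Big(\frac{Q^{d+1}um}{k}\Big)^{2}.
\]
Therefore $|Z(t)|\leq(eQ^{d+1}u)^{2m}$. We have $4dm\leq8d^{2}\rho n/Q$ and $eQ^{d+1}u\leq(eu)^{1+(d+1)\log Q}$. So \eqref{eq:Q} gives
\begin{equation}\label{eq:P1}
|P_{1}|\leq(eQ^{d+1}u)^{4dm}\leq(eu)^{\epsilon\rho n/80}.
\end{equation}

Let $\zeta\in G\setminus\{\xi\}$. There are three cases.

\emph{Case 1: $|\theta|>\rho$.} For a coordinate with $|\theta_{j}|=|\theta|$, the corresponding average in $P_{2}$ has modulus at most $\pi/(\lambda|\theta|)\leq\pi/(9u)\leq1/(eu)$. By \eqref{eq:P1}, for large $n$,
\[
|P_{\xi}(\zeta)|\leq(eu)^{\epsilon\rho n/80-m'}\leq e^{1-\epsilon\rho n/80}.
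\]

\emph{Case 2: $|\theta|\leq\rho$ and $|p(\zeta)-p(\xi)|>\delta$.} Here $|P_{1}|\leq e^{n}$ by \eqref{eq:P1}, and $P_{3}\leq e^{-m''b^{2}\delta^{2}/4}\leq e^{-2n}$ by \eqref{eq:chi}. So $|P_{\xi}(\zeta)|\leq e^{-n}$.

\emph{Case 3: $|\theta|\leq\rho$ and $|p(\zeta)-p(\xi)|\leq\delta$.} Lemma \ref{lem:slabs} provides $\ell\in\mathcal{L}$ with $0<|\ell\cdot\theta|\leq\sigma\rho$. As $\theta\in\frac\pi n\Z^{d}$, we have $\ell\cdot\theta=\pm\pi k/n$ with $1\leq k\leq m$. Thus $P_{\xi}(\zeta)=0$.

Since $G$ has $(2n)^{d}$ points, the sum in the statement is at most $1/2$ for large $n$.
\end{proof}

\subsection{Exact interpolation}

\begin{proof}[Proof of Theorem \ref{thm:interp}]
Let $Y_{1},\dots,Y_{J}$ be the points and lines that make up $Y$. Each has the form
\[
Y_{l}=\{\zeta\,;\ \ell\cdot\zeta\equiv t_{l,\ell}\text{ for all }\ell\in\mathcal{L}_{l}\}.
\]
Here $\mathcal{L}_{l}=\{e_{1},\dots,e_{d}\}$ for a point, and $\mathcal{L}_{l}=\{e_{i}\pm e_{j}\}\cup\{e_{k}\,;\,k\neq i,j\}$ for a line \eqref{eq:lines}. Let $I_{l,\ell}\subset\T$ be the open arc with center $t_{l,\ell}$ and length $\epsilon/(4dJ)$. We surround $Y_l$ by the open set
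\[
U_{l}:=\{\zeta\,;\ \ell\cdot\zeta\in I_{l,\ell}\text{ for all }\ell\in\mathcal{L}_{l}\}.
\]
The compact set $\{\kappa\leq4\}\setminus(U_{1}\cup\dots\cup U_{J})$ is covered by finitely many of the neighborhoods given by Lemma \ref{lem:peak}. Let $U_{0}$ be their union. The complement of $U_{0}\cup\dots\cup U_{J}$ is compact and $\kappa>4$ on it. So there is $\eta\in(0,1]$ such that
\begin{equation}\label{eq:cover}
\{\kappa\leq4+\eta\}\subset U_{0}\cup U_{1}\cup\dots\cup U_{J}.
\end{equation}

For distinct $\xi',\xi''\in G$, choose a coordinate $j$ in which they differ and put
\[
S_{\xi',\xi''}(\zeta):=\frac{e^{\ii\zeta_{j}}-e^{\ii\xi''_{j}}}{e^{\ii\xi'_{j}}-e^{\ii\xi''_{j}}}\in\PP(1,0,n).
\]
This function equals $1$ at $\xi'$ and $0$ at $\xi''$. Now fix $\xi\in G$ with $H(\xi)\neq0$. We construct $F$ as a product of three factors, each equal to $1$ at $\xi$.

\emph{Step 1: the set $U_{0}$.} Let $G_{0}:=G\cap U_{0}$. By Lemma \ref{lem:peak}, the matrix $(P_{\xi'}(\zeta))_{\xi',\zeta\in G_{0}}$ differs from the identity by a matrix whose absolute row sums are at most $1/2$. Its inverse therefore exists and has absolute row sums at most $2$. Combining the $P_{\xi'}$ according to the rows of this inverse, we obtain functions $\tilde P_{\xi'}\in\PP(\epsilon n/2,Cn,2e^{Cn})$ that equal $1$ at $\xi'$ and vanish on $G_{0}\setminus\{\xi'\}$. Then
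\[
F_{1}:=1-\sum_{\xi'\in G_{0}\setminus\{\xi\}}\tilde P_{\xi'}S_{\xi',\xi}\in\PP(\epsilon n/2+1,Cn,e^{Cn})
\]
equals $1$ at $\xi$ and vanishes on $G_{0}\setminus\{\xi\}$. This holds whether or not $\xi\in G_{0}$.

\emph{Step 2: the sets $U_{1},\dots,U_{J}$.} Define
\[
F_{2}(\zeta):=\prod_{l=1}^{J}\ \prod_{\ell\in\mathcal{L}_{l}}\ \prod_{t}\frac{e^{\ii\ell\cdot\zeta}-e^{\ii t}}{e^{\ii\ell\cdot\xi}-e^{\ii t}},
\]
where $t$ runs over the points of $I_{l,\ell}\cap(\frac\pi n\Z/2\pi\Z)$ other than $\ell\cdot\xi$. For large $n$, each inner product has at most $\epsilon n/(4dJ)$ factors. By \eqref{eq:sines}, it costs at most $4^{n}$. So $F_{2}\in\PP(\epsilon n/4,0,e^{Cn})$.

If $\zeta\in G\cap U_{l}$ with $l\geq1$ and $F_{2}(\zeta)\neq0$, then $\ell\cdot\zeta\equiv\ell\cdot\xi$ for all $\ell\in\mathcal{L}_{l}$. Hence either $\zeta=\xi$, or $\zeta$ is one of the points
\begin{equation}\label{eq:zetak}
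\zeta^{k}:=\xi+\frac{\pi k}{n}(e_{i}\mp e_{j}),\qquad1\leq k\leq2n-1,
\end{equation}
for some $i<j$ and some choice of sign.

\emph{Step 3: the diagonal lines through $\xi$.} Fix $i<j$ and a sign in \eqref{eq:zetak}. Using real representatives of $\xi_i$ and $\xi_j$, put $a:=(\xi_{i}\pm\xi_{j})/2$ and $a':=(\xi_{i}\mp\xi_{j})/2$. From $\cos(\xi_{i}+t)+\cos(\xi_{j}\mp t)=2\cos a\cos(a'+t)$ we get
\[
p(\zeta^{k})-p(\xi)=8\cos a\,\sin\frac{\pi k}{2n}\,\sin\Big(a'+\frac{\pi k}{2n}\Big).
\]
We have $|\cos a|\geq|H(\xi)|>0$. The angles $a'+\pi k/(2n)$ are multiples of $\pi/(2n)$ and are distinct modulo $\pi$. Thus the last sine vanishes for at most one $k$. For that $k$ we use the factor $S_{\xi,\zeta^{k}}$. For all other $k$ we use
\[
\frac{z(\zeta)-z(\zeta^{k})}{z(\xi)-z(\zeta^{k})}.
\]
By \eqref{eq:chi} and two applications of \eqref{eq:sines}, the product of all these factors belongs to $\PP\big(1,2n,n16^{n}(b|H(\xi)|)^{-2n}\big)$. Multiplying over the $d(d-1)$ directions, we obtain
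\[
F_{3}\in\PP\big(d^{2},\,2d^{2}n,\,e^{Cn}|H(\xi)|^{-2d^{2}n}\big),
\]
which vanishes at all the points \eqref{eq:zetak}.

By \eqref{eq:cover}, the product $F:=F_{1}F_{2}F_{3}$ has the required values. Its spatial degree is at most $3\epsilon n/4+d^{2}+1\leq\epsilon n$ for large $n$. Its degree in $z$ is at most $C_{2}n$ and its cost is at most $(2/|H(\xi)|)^{C_{2}n}$, provided $C_{2}$ is large enough.
\end{proof}

\end{document}
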